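# Minimal Order of Stable LPV Input-Output Models with a Lightly Damped Varying Resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resonance with a scheduled frequency has a stable state-space model with two states, however light its damping. In a linear parameter-varying (LPV) input-output (IO) model, additional poles are needed to retain stability. This paper determines how many, for real scalar discrete-time models with static scheduling dependence and arbitrarily fast scheduling. The frozen poles are required to include $e^{-\varepsilon\pm\mathrm i\theta}$ for $\theta$ in a fixed compact band in $(0,\pi)$, and $\varepsilon\to0$. Under quadratic stability, the minimal order is $\Theta(\varepsilon^{-1})$, both for the whole band and for any fixed positive fraction of it. Under stability alone, it is $\varepsilon^{-1/2+o(1)}$ for the whole band, and $\Theta(\varepsilon^{-1/3})$ for any fixed fraction strictly between zero and one. The last two lower bounds involve no class of Lyapunov functions. They rest on a new necessary condition for stability, by which neighboring resonances force further resonances at their odd harmonics. The upper bounds are constructive.

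## I. Introduction

Many mechanical systems have a lightly damped resonance whose frequency depends on position. Such systems are often described by LPV-IO models, i.e., difference equations whose coefficients depend on a scheduling signal. A useful model should reproduce the resonance when the scheduling is frozen, and remain stable when it varies.

For state-space models these requirements are compatible, since stable families of transfer functions admit realizations that are stable under arbitrary scheduling [2], [3]. An IO model has no free choice of state coordinates, and direct-form resonators can become unstable when retuned [4]. The remaining freedom is to raise the order and cancel the extra frozen poles by zeros.

Two classes of IO models with guaranteed stability are available. Kon et al. [1] parameterize all quadratically stable (QS) models and use them to identify a mass-damper-spring system with varying stiffness. They note that stable models which are not QS are excluded. A second class consists of the models whose coefficients stay in a compact subset of the open unit $\ell_1$ ball [5]. The order needed to follow a lightly damped resonance appears not to have been studied, either in these classes or among all stable models.

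The closest technical results concern Lur'e systems. For pairs of companion matrices, quadratic stability is known to impose a phase constraint, see [6] for continuous time. For monotone nonlinearities, phase limitations of Zames–Falb multipliers have been derived at rational frequencies [7] and at harmonics [8], and periodic solutions have been constructed from a phase condition at one rational frequency [9]. These results are tests for a given system and do not address minimal order. Farey fractions, which are used below, also describe the eigenvalue region of stochastic matrices [10] and the extremal multipliers in [7].

The main contribution of this paper is the growth exponent of the minimal order as the damping $\varepsilon$ vanishes, for real scalar models with static dependence (Theorem 3). It has three parts.

- **C1)** A necessary condition for stability that links a frequency to its odd harmonics (Section III).
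- **C2)** Bounds on the frequencies that a model of order $n$ can cover. Their measure is $O(n\varepsilon)$ for QS models and $O(n^3\varepsilon)$ for stable models, and a whole fixed band requires $n\ge\varepsilon^{-1/2+o(1)}$ (Section IV).
- **C3)** Models that attain each of the three exponents (Section V), and a consequence for identification (Section VI).

*Notation.* $|E|$ is the outer Lebesgue measure of $E\subset\mathbb R$, and $(Sy)_k=y_{k+1}$. The oscillation of a function on an interval is its maximum minus its minimum. For $\kappa(w)=\sum_j\kappa_jw^j$, $\|\kappa\|_1=\sum_j|\kappa_j|$.

## II. Problem Formulation

Consider the LPV-IO model of order $n$,

$$y_k=-\sum_{i=1}^{n}a_i(\rho_k)y_{k-i}+\sum_{i=0}^{n_b-1}b_i(\rho_k)u_{k-i},\tag{1}$$

with $u_k,y_k\in\mathbb R$ and real coefficient functions on an arbitrary scheduling set $\mathbb P$. Its *frozen polynomials* are

$$f_\rho(z)=z^n+a_1(\rho)z^{n-1}+\dots+a_n(\rho).$$

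For $u=0$, the state $(y_{k-1},\dots,y_{k-n})^\top$ is updated by the companion matrix $A_f$ of $f=f_{\rho_k}$.

**Definition 1.** Model (1) is *stable* if, for $u=0$, $y_k\to0$ for every initial state and every sequence $\rho_k\in\mathbb P$. A stable model is *QS* if some $P\succ0$ satisfies $P-A_f^\top PA_f\succ0$ for all its frozen polynomials $f$.

**Definition 2.** Given $\varepsilon>0$, model (1) *covers* $\theta\in(0,\pi)$ if $e^{-\varepsilon+\mathrm i\theta}$ is a root of one of its frozen polynomials. The set of covered frequencies is denoted by $E$.

Covering $\theta$ is necessary for a frozen transfer function of (1) to equal the resonator

$$\mathcal G_\theta(z)=\big(1-2e^{-\varepsilon}\cos\theta\,z^{-1}+e^{-2\varepsilon}z^{-2}\big)^{-1}.$$

Conversely, if $f_\rho$ has the required root, its other $n-2$ roots can be cancelled through the $b_i(\rho)$, which do not affect stability. The response under varying scheduling is not prescribed.

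Fix a compact interval $\Omega\subset(0,\pi)$ of positive length. For $0<\sigma<1$, let $n_{\rm S}(\sigma,\varepsilon)$ be the least order of a stable model with $|E\cap\Omega|\ge\sigma|\Omega|$. For $\sigma=1$, require $\Omega\subseteq E$. Define $n_{\rm Q}$ in the same way for QS models. The goal of this paper is to prove the following result.

**Theorem 3.** *For fixed $\Omega$ and $\sigma$, as $\varepsilon\to0$,*

$$\begin{aligned}
n_{\rm Q}(\sigma,\varepsilon)&=\Theta(\varepsilon^{-1}), &&0<\sigma\le1,\\
n_{\rm S}(\sigma,\varepsilon)&=\Theta(\varepsilon^{-1/3}), &&0<\sigma<1,\\
n_{\rm S}(1,\varepsilon)&=\varepsilon^{-1/2+o(1)}.
\end{aligned}$$

*The upper bounds are attained with $\rho=\theta$ in a compact set and with continuous coefficient functions.*

## III. Phase Constraints for Stable LPV-IO Models

This section derives the necessary conditions of contribution C1. Throughout, $f$ and $g$ are frozen polynomials of one stable model of order $n$. Their roots therefore lie in the open unit disc.

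### A. Phase of the Frozen Polynomials

Counting roots with multiplicity, define

$$\varphi_f(\omega)=\frac12\sum_{f(\lambda)=0}\int_0^\omega\Pi_\lambda(x)\,dx,\qquad \Pi_\lambda(x)=\frac{1-|\lambda|^2}{|e^{\mathrm ix}-\lambda|^2}.$$

The function $\varphi_f$ is increasing and gains $n\pi$ per period. The derivative of $\arg(e^{\mathrm ix}-\lambda)$ is $(1+\Pi_\lambda)/2$. Hence the branch of $\log(f/g)$ on $|z|\ge1$ that vanishes at infinity satisfies

$$\log(f/g)(e^{\mathrm i\omega})=\ell(\omega)+\mathrm i\Delta(\omega),$$

where $\ell(\omega)=\log|(f/g)(e^{\mathrm i\omega})|$ and $\Delta=\varphi_f-\varphi_g$.

The next lemma collects classical facts in the form needed here.

**Lemma 4.** *(i) If a real sequence satisfies $(f(S)y)_k\,(g(S)y)_k\le0$ for all $k\ge0$, then $y_k\to0$. (ii) $|\Delta|<\pi$. (iii) If the model is QS, then $|\Delta|<\pi/2$.*

*Proof.* (i) If all infinite products from a finite set of matrices tend to zero, the matrices are strict contractions in a common norm [11]. This applies to $A_f,A_g$, and the same contraction bound holds for their convex combinations. By hypothesis, at each time $y$ satisfies the difference equation of such a combination.

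(ii) Since $\Delta(0)=0$, failure would give $(f/g)(e^{\mathrm i\omega})<0$ for some $\omega$. Then $y_k=\cos k\omega$ contradicts (i).

(iii) Otherwise $(f/g)(z)$ is imaginary for some $|z|=1$. Choose $\gamma\ne0$ with $\gamma f(z)$ imaginary and $\gamma g(z)$ real, and put $\xi=\gamma(z^{n-1},\dots,1)^\top$. Since $A_f\xi=z\xi-\gamma f(z)e_1$, and similarly for $g$,

$$A_f\operatorname{Re}\xi=\operatorname{Re}(z\xi),\qquad A_g\operatorname{Im}\xi=\operatorname{Im}(z\xi).$$

Adding the two Lyapunov inequalities gives $(z\xi)^*P(z\xi)<\xi^*P\xi$, which is false. ∎

Let $\underline\varphi=\inf_\rho\varphi_{f_\rho}$, and define the *load* of an interval by $\mu([s,t])=\underline\varphi(t)-\underline\varphi(s)$. Loads are nonnegative and invariant under shifts by $2\pi$. The loads of nonoverlapping intervals within one period sum to at most $n\pi$. By Lemma 4,

$$\underline\varphi(s)\le\varphi_f(\omega)\le\underline\varphi(s)+\mu([s,t])+\pi,\qquad s\le\omega\le t.\tag{2}$$

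For QS models, the last term can be replaced by $\pi/2$.

A root near the unit circle raises the phase by almost $\pi$. Specifically, if $|\lambda-e^{\mathrm i\theta}|\le\eta$ and $8\eta\le\delta\le\pi$, then

$$\frac12\int_{\theta-\delta}^{\theta+\delta}\Pi_\lambda(x)\,dx\ge\pi-\frac{8\eta}{\delta}.\tag{3}$$

Indeed, for $\delta\le|x|\le\pi$ one has $|e^{\mathrm i(\theta+x)}-\lambda|\ge|x|/2$, so that $\Pi_\lambda(\theta+x)\le8\eta/x^2$.

### B. A Constraint at Odd Harmonics

If $|\Delta(\omega)|$ is close to $\pi$, a sinusoid violates the hypothesis of Lemma 4(i) only near the zero crossings of $f(S)y$ and $g(S)y$. Adding a small odd harmonic can align these crossings, which leads to the following condition.

**Lemma 5.** *Let $h=\pi-|\Delta(\omega)|$. For every odd $m\ge1$ with $mh\le1/12$,*

$$|\ell(m\omega)-\ell(\omega)|\le12mh.$$

*Proof.* Interchanging $f$ and $g$ if necessary, assume $\ell(m\omega)\le\ell(\omega)$. Write

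$$(f/g)(e^{\mathrm i\omega})=-R(1+\mathrm i\beta),\qquad (f/g)(e^{\mathrm im\omega})=-R\tau,$$

with $R=e^{\ell(\omega)}\cos h$, $|\beta|=\tan h\le1$ and $\tau=\tau_1+\mathrm i\tau_2$. Then $|\tau|=e^{\ell(m\omega)-\ell(\omega)}/\cos h\le\sqrt2$.

Suppose that $1-\tau_1>5m|\beta|$. Put $t=-\beta/(1-\tau_1)$, so that $m|t|<1/5$ and $t+\beta=t\tau_1$. With $x_k=\pi/2+k\omega$, define

$$y_k=\operatorname{Re}\left(\frac{(t-\mathrm i)e^{\mathrm ix_k}}{g(e^{\mathrm i\omega})}-\frac{te^{\mathrm imx_k}}{g(e^{\mathrm im\omega})}\right).$$

Then $(g(S)y)_k=V(x_k)$ and $(f(S)y)_k=-RU(x_k)$, where

$$\begin{aligned}
V(x)&=\sin x+t(\cos x-\cos mx),\\
U(x)&=(1-\beta t)\sin x+t\tau_1(\cos x-\cos mx)+t\tau_2\sin mx.
\end{aligned}$$

One has $|\sin mx|\le m|\sin x|$. Because $m$ is odd, also

$$|\cos x-\cos mx|\le2\left|\sin\tfrac{(m-1)x}{2}\right|\le m|\sin x|.$$

Thus $U(x)$ and $V(x)$ both differ from $\sin x$ by at most $\frac35|\sin x|$, and $UV\ge0$. Lemma 4(i) gives $y_k\to0$. Hence $V(x_k)\to0$ and $\cos k\omega\to0$, which is impossible.

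It follows that $|\tau|\ge\tau_1\ge1-5m\tan h$, and so $e^{\ell(m\omega)-\ell(\omega)}\ge1-6mh$. The claim follows from $-\log(1-x)\le2x$ on $[0,1/2]$. ∎

### C. Propagation of Resonances

Between two resonances in an interval of small load, $|\Delta|$ is close to $\pi$. Lemma 5 then copies the variation of $\ell$ to the harmonics.

**Lemma 6.** *Let $0<\alpha\le10^{-6}$, $0<\delta\le1$, $\theta'\ge\theta+3\delta$ and $\mu([\theta-2\delta,\theta'+2\delta])\le\alpha$. Suppose that $f$ has a root within $\alpha\delta$ of $e^{\mathrm i\theta}$, and $g$ has a root within $\alpha\delta$ of $e^{\mathrm i\theta'}$. Then $f\ne g$. Moreover, for each $\vartheta\in\{\theta,\theta'\}$ there is an interval of length $10^{-3}$ that is contained in*

$$\ell\big([m\vartheta-2m\delta,\;m\vartheta+2m\delta]\big)$$

*for every odd $m$ with $1\le m\le10^{-6}/\alpha$.*

*Proof.* Put $L=\underline\varphi(\theta-2\delta)$. On $[\theta-2\delta,\theta'+2\delta]$, both phases lie in $[L,L+\pi+\alpha]$ by (2). Within this interval, (3) gives $\varphi_f\le L+9\alpha$ to the left of $\theta-\delta$, and $\varphi_f\ge L+\pi-8\alpha$ to the right of $\theta+\delta$. The same holds for $\varphi_g$ with $\theta'$ in place of $\theta$.

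Of the intervals $[\vartheta-2\delta,\vartheta-\delta]$ and $[\vartheta+\delta,\vartheta+2\delta]$, let $I$ be the one between $\theta$ and $\theta'$, and let $I^*$ be the other. Then

$$\Delta\ge\pi-17\alpha\ \text{ on }I,\qquad\Delta\le9\alpha\ \text{ on }I^*.$$

In particular $f\ne g$.

Let $R$ be $17\alpha$ plus the oscillation of $\ell$ on $I$, and define

$$H(z)=\pi+\mathrm i\big(\log(f/g)(z)-\min\nolimits_I\ell\big).$$

By Lemma 4(ii), $\operatorname{Re}H>0$ on $|z|\ge1$. On the arc $I$, $|H|\le R$, and therefore $\operatorname{Re}\frac{R}{R+H}\ge\frac12$.

Seen from $z_0=(1+\delta)e^{\mathrm i\vartheta}$, each of the arcs $I,I^*$ has harmonic measure at least $\frac{\delta}{2\pi}\frac{2\delta}{(3\delta)^2}>\frac1{30}$. Poisson's formula for the positive harmonic functions $\operatorname{Re}H$ and $\operatorname{Re}\frac R{R+H}$ gives

$$\operatorname{Re}H(z_0)\ge\frac{\pi-9\alpha}{30}>\frac1{10},\qquad \frac1{60}\le\operatorname{Re}\frac{R}{R+H(z_0)}\le10R.$$

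Hence $\ell(I)$ has length at least $1/600-17\cdot10^{-6}$. By Lemma 5, $|\ell(m\omega)-\ell(\omega)|\le204\cdot10^{-6}$ on $I$. Shortening $\ell(I)$ by this amount at both ends leaves an interval longer than $10^{-3}$. By continuity, it lies in every $\ell(mI)$. ∎

Conversely, a rapid variation of $\ell$ reveals a nearby root.

**Lemma 7.** *There is an absolute constant $C_0\ge8$ with the following property. Let $0<\eta\le1$ and $\mu([\omega_0-\eta,\omega_0+\eta])\le1$. If the oscillation of $\ell$ on $|\omega-\omega_0|\le\eta/C_0$ is at least $10^{-3}$, then $fg$ has a root within $\eta$ of $e^{\mathrm i\omega_0}$.*

*Proof.* Suppose there is no such root, and let $J=[\omega_0-\eta/2,\omega_0+\eta/2]$. For each root $\lambda$, the distance $|e^{\mathrm i\omega}-\lambda|$ varies by a factor of at most $3$ on $J$. Thus $\max_J\Pi_\lambda\le9\min_J\Pi_\lambda$. By (2), each phase increases by at most $\pi+1$ on $J$, so $|\Delta'|\le9(\pi+1)/\eta$ there.

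Up to sign, $\ell$ is the conjugate function of $\Delta$. Let $\chi$ be the periodic trapezoidal cutoff that equals $1$ for $|\omega-\omega_0|\le\eta/4$ and vanishes outside $J$. Then $\chi\Delta$ is bounded by $\pi$ and has Lipschitz constant $O(1/\eta)$. Its Hölder seminorm of exponent $1/2$ is therefore $O(\eta^{-1/2})$. Conjugation is bounded in this seminorm, by Privalov's theorem [12, Ch. III].

The conjugate of $(1-\chi)\Delta$ has derivative $O(1/\eta)$ for $|\omega-\omega_0|\le\eta/8$, as is seen by differentiating the kernel $\cot(x/2)$. Consequently, the oscillation in the statement is $O(C_0^{-1/2})$, with an absolute implied constant. For large $C_0$ this is a contradiction. ∎

## IV. Lower Bounds on the Model Order

In this section, the constraints above are compared with the total load $n\pi$, which gives contribution C2. The proofs use only that, for $\theta\in E$, some frozen polynomial has a root within $\varepsilon$ of $e^{\mathrm i\theta}$.

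### A. Measure of the Covered Frequencies

**Theorem 8.** *For all $n\ge1$ and $\varepsilon>0$, every QS model of order $n$ satisfies $|E|\le64\pi n\varepsilon$. Every stable model of order $n$ satisfies $|E|\le Cn^3\varepsilon$, where $C$ is an absolute constant.*

*Proof.* For the first bound, assume $\varepsilon<1/64$, as it is trivial otherwise. Take a maximal $16\varepsilon$-separated subset of $E$, with $N$ points. By (3) and the QS form of (2), the interval of radius $8\varepsilon$ around each point has load at least $\pi-1-\pi/2>1/2$. Hence $N\le2\pi n$ and $|E|\le32\varepsilon N\le64\pi n\varepsilon$.

For the second bound, put $M=4n+1$, $\alpha=10^{-6}/M$ and $\delta=\varepsilon/\alpha$. Assume $\delta\le1/2$, as the bound is again trivial otherwise. Let

$$B=\{\theta\in[0,\pi]:\operatorname{dist}(j\theta,2\pi\mathbb Z)\le4M\delta\text{ for some }1\le j\le M\},$$

so that $|B|\le8M^2\delta$. Take a maximal $4\delta$-separated subset $\theta_1<\dots<\theta_N$ of $E\setminus B$, and put $W_j=[\theta_j-2\delta,\theta_{j+1}+2\delta]$.

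Suppose that $\mu(W_j)\le\alpha$. Apply Lemma 6 to polynomials $f,g$ that cover $\theta_j,\theta_{j+1}$. Since $\theta_j\notin B$, the $2n+1$ intervals belonging to $\vartheta=\theta_j$ and $m=1,3,\dots,M$ are disjoint modulo $2\pi$. The nonconstant function $\ell$ takes a common value $\ell_0$ in all of them. Thus $|f|^2-e^{2\ell_0}|g|^2$ is a nonzero trigonometric polynomial of degree at most $n$ with $2n+1$ zeros in a period, which is impossible.

Hence $\mu(W_j)>\alpha$ for all $j$. The $W_j$ with indices of equal parity do not overlap, so $(N-1)\alpha\le2\pi n$. It follows that

$$|E|\le8M^2\delta+8\delta N=O(n^3\varepsilon).\qquad∎$$

### B. Covering the Whole Band

A model that covers all of $\Omega$ cannot avoid the frequencies next to rational multiples of $2\pi$. At these frequencies, Lemmas 6 and 7 can be iterated until two harmonics nearly coincide.

**Theorem 9.** *Fix $\Omega$ and an integer $s\ge3$. For all sufficiently small $\varepsilon$, every stable model with $\Omega\subseteq E$ has order $n>\varepsilon^{-1/2+1/s}$.*

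*Proof.* Implied constants may depend on $s$ and $\Omega$. Put

$$X=\varepsilon^{-1/(4s)},\quad Q=X^{s-1},\quad\alpha=10^{-6}/X,\quad d=X^{s+2}\varepsilon,\quad D=2X^sd=2Q^{-2}.$$

Suppose that $n\le\varepsilon^{-1/2+1/s}=Q^2/X^2$.

*Step 1: choice of a rational frequency.* For primes $q\in[Q/2,Q]$ and $1\le p<q$, call the interval of radius $D$ around $2\pi p/q$ a *window*. The windows are disjoint and lie in $[0,2\pi]$. Call a window *heavy* if its load exceeds $\alpha$. There are at most $n\pi/\alpha=O(Q^2/X)$ heavy windows.

For large $x$, the interval $[x/2,x]$ contains at least $x/(3\log x)$ primes [13]. Hence some $q$ has only $O(Q\log Q/X)=o(q)$ heavy windows. Fix this $q$.

A *chain* is a tuple $(m_1,\dots,m_s)$ of primes in $[X/2,X]$. For large $X$, these primes are odd and smaller than $q$. Put $N_0=1$ and $N_i=m_1\cdots m_i$. Call the chain *light for $p$* if none of the windows around $2\pi N_ip/q$ modulo $2\pi$, $0\le i\le s$, is heavy.

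Multiplication by $N_i$ permutes the nonzero residues modulo $q$. Each chain is therefore light for all but $o(q)$ values of $p$. At least $|\Omega|q/7$ values of $p$ satisfy $2\pi p/q\pm d\in\Omega$. By averaging, at least half of all chains are light for one of these values.

Fix this $p$, put $\omega=2\pi p/q$, and let $f$ and $g$ cover $\omega-d$ and $\omega+d$.

*Step 2: propagation along a light chain.* Define

$$\eta_i=(2\cdot10^6C_0X^2)^i\varepsilon,\qquad\delta_i=\eta_i/\alpha.$$

Since $\delta_i=O(X^{2i+1}\varepsilon)$ and $N_id\ge2^{-i}X^{i+s+2}\varepsilon$,

$$\eta_i\le\delta_i=o(N_id),\qquad N_id\le D/2,\qquad0\le i\le s.\tag{4}$$

The claim is that, for $0\le i\le s$, $fg$ has a root within $\eta_i$ of each of the two points $e^{\mathrm iN_i(\omega\pm d)}$. This holds for $i=0$.

Assume it for some $i<s$. By (4) and lightness, Lemma 6 applies at the frequencies $N_i(\omega\pm d)$ with $\delta=\delta_i$. It shows first that the two roots belong to different members of $\{f,g\}$. With $m=m_{i+1}$, it then shows that $\ell$ oscillates by at least $10^{-3}$ within distance $2X\delta_i=\eta_{i+1}/C_0$ of each of $N_{i+1}(\omega\pm d)$. By (4) and lightness, Lemma 7 applies at these two frequencies with $\eta=\eta_{i+1}$. This proves the claim.

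*Step 3: two chains end in the same window.* By unique factorization, the light chains give at least

$$\frac1{2\,s!}\Big(\frac{X}{3\log X}\Big)^s>Q$$

distinct products $N_s$. Two of these, say $N<N'$, are congruent modulo $q$. By Step 2, $fg$ has a root within $\eta_s$ of $e^{\mathrm ix}$ for each of the four frequencies

$$x=N\omega\pm Nd,\qquad x=N\omega\pm N'd.$$

These lie in the middle half of one window that is not heavy. Their mutual distances are at least $Qd/2=X^{2s+1}\varepsilon/2$, whereas $\eta_s=O(X^{2s}\varepsilon)$. The four roots are therefore distinct, and two of them belong to the same polynomial. By (3), its phase increases by at least $2\pi-o(1)$ over the window. By (2), the increase is at most $\pi+\alpha$, a contradiction. ∎

## V. Construction of Stable LPV-IO Models

This section constructs the models of contribution C3. In each of them $\rho=\theta$, and $f_\theta$ has the roots $e^{-\varepsilon\pm\mathrm i\theta}$.

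### A. Quadratically Stable Models

**Lemma 10.** *If $n\ge3$ and $e^{-(n-1)\varepsilon}\le\frac13\min_\Omega\sin\theta$, then a QS model of order $n$ covers $\Omega$.*

*Proof.* With $r=e^{-\varepsilon}$, take $f_\theta(z)=z^n-c_1z-c_0$, where

$$c_1=r^{n-1}\frac{\sin n\theta}{\sin\theta},\qquad c_0=-r^n\frac{\sin(n-1)\theta}{\sin\theta}.$$

Then $f_\theta(re^{\mathrm i\theta})=0$ and $c_0^2+c_1^2\le2/9$. Let $P$ be diagonal with entries $3=p_1>\dots>p_{n-1}=2$ and $p_n=1$. The quadratic form of $P-A_{f_\theta}^\top PA_{f_\theta}$ is

$$\sum_{i\le n-2}(p_i-p_{i+1})x_i^2+x_{n-1}^2+x_n^2-3(c_1x_{n-1}+c_0x_n)^2.$$

By the Cauchy–Schwarz inequality, it is positive definite, uniformly in $\theta$. ∎

### B. An $\ell_1$ Small-Gain Construction

Let $c$ be a real polynomial with $c(0)=1$ and no zeros in $|w|\le e^\varepsilon$. Let $N\ge2$ and $n=N+\deg c$. Denote by $\mathcal H$ the space of rational functions $\kappa$ with $\kappa(0)=0$ for which $c\kappa$ is a real polynomial of degree at most $n$. This space contains $w,\dots,w^N$. Put $w_\theta=e^{\varepsilon+\mathrm i\theta}$. For $c=1$, the stability condition in the next lemma is that of [5].

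**Lemma 11.** *Let $E_0\subset(0,\pi)$ be compact. Suppose that for each $\theta\in E_0$ there is a $\kappa\in\mathcal H$ with*

$$\|\kappa\|_1<1,\qquad\kappa(w_\theta)=1.\tag{5}$$

*Then a stable model of order $n$, with continuous coefficient functions on $\mathbb P=E_0$, covers $E_0$.*

*Proof.* The numbers $w_\theta,w_\theta^2$ form a real basis of $\mathbb C$. A solution of (5) therefore extends continuously to nearby $\theta$ by adjusting its first two coefficients. Since (5) is convex in $\kappa$, a partition of unity gives a continuous solution $\kappa_\theta$ on $E_0$. Define

$$1+\sum_{i=1}^na_i(\theta)w^i=c(w)\big(1-\kappa_\theta(w)\big).$$

Then $f_\theta$ vanishes at $1/w_\theta$ and at its conjugate.

Extend a free response $y$ by zeros before its initial state, and put $v=c(S^{-1})y$. The model equation becomes $v_k=\sum_{j\ge1}\kappa_{\rho_k,j}v_{k-j}$. All elements of the finite-dimensional space $\mathcal H$ have exponentially decaying coefficients. By compactness, some $\gamma<1$ thus satisfies $\sum_j|\kappa_{\theta,j}|\gamma^{-j}\le1$ for all $\theta\in E_0$. Induction gives $v_k=O(\gamma^k)$. As $1/c$ is a stable filter, $y_k\to0$. ∎

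### C. Covering Most of the Band

Assume $N\varepsilon\le1$ and $\Omega\subset(\pi/N,\pi-\pi/N)$. For $\theta\in\Omega$, choose consecutive Farey fractions $p/q$ and $p'/q'$ of order $N$ that enclose $\theta/\pi$, labeled so that $q\le q'$. Then $q\ge2$, $q+q'>N$ and $|pq'-p'q|=1$ [13].

Put $\zeta=|q\theta-p\pi|$ and $\beta=|q'\theta-p'\pi|$. For one choice of $\hat w\in\{w_\theta,\overline{w_\theta}\}$,

$$\hat w^{q}=\pm e^{q\varepsilon+\mathrm i\zeta},\qquad\hat w^{q'}=\pm e^{q'\varepsilon-\mathrm i\beta},\qquad q'\zeta+q\beta=\pi.\tag{6}$$

Since $\kappa$ is real, it suffices to verify (5) at $\hat w$. The next result uses only the lags $q$ and $q'$, in the spirit of [7], [10].

**Theorem 12.** *If $N\varepsilon\le1$ and $\Omega\subset(\pi/N,\pi-\pi/N)$, a stable model of order $N$ covers a compact subset of $\Omega$ of measure at least $|\Omega|-100(N^3\varepsilon)^{-1/2}$.*

*Proof.* Call $\theta$ *regular* if $\pi^2\zeta\le q^2\varepsilon$. By (6), $0<\beta+\zeta\le\pi/q\le\pi/2$. With the signs of (6), the polynomial $\kappa=\pm t_1w^q\pm t_2w^{q'}$ satisfies $\kappa(\hat w)=1$ for

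$$t_1=\frac{e^{-q\varepsilon}\sin\beta}{\sin(\beta+\zeta)},\qquad t_2=\frac{e^{-q'\varepsilon}\sin\zeta}{\sin(\beta+\zeta)}.$$

For regular $\theta$,

$$\sin\beta+\sin\zeta-\sin(\beta+\zeta)=4\sin\tfrac\beta2\sin\tfrac\zeta2\sin\tfrac{\beta+\zeta}2\le\frac{\pi^2\zeta}{2q^2}\le\frac\varepsilon2.$$

Also, $1-e^{-x}\ge x/2$ on $[0,1]$ and $\sin x\ge2x/\pi$ on $[0,\pi/2]$, so

$$(1-e^{-q\varepsilon})\sin\beta+(1-e^{-q'\varepsilon})\sin\zeta\ge\frac\varepsilon\pi(q\beta+q'\zeta)=\varepsilon.$$

Together these give $t_1+t_2<1$, and (5) holds.

Since $\zeta\le\pi/q'<2\pi/N$, every nonregular $\theta$ satisfies

$$q<Q:=\Big(\frac{2\pi^3}{N\varepsilon}\Big)^{1/2},\qquad\Big|\theta-\frac{\pi p}q\Big|<\frac{2\pi}{qN}.\tag{7}$$

The open intervals in (7) have total length at most $4\pi Q/N\le100(N^3\varepsilon)^{-1/2}$. Remove them from $\Omega$ and apply Lemma 11 with $c=1$. ∎

### D. Covering the Remaining Frequencies

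For nonregular frequencies, lags of size up to about $1/\varepsilon$ are used. These lags need not be selected exactly. They can therefore be replaced by smooth averages, which have rational generating functions of low degree.

**Theorem 13.** *For fixed $\Omega$ and sufficiently small $\varepsilon$, a stable model of order $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ covers $\Omega$.*

*Proof. Step 1: the common denominator.* Take $N=\lceil\varepsilon^{-1/2}\rceil$, so that $Q=\Theta(\varepsilon^{-1/4})$ in (7). Put $\Lambda=\lceil10\log(1/\varepsilon)\rceil$ and $M_q=\lceil100Q/q\rceil$. With $T$ ranging over the powers of two in $[1,32/\varepsilon]$, define

$$c(w)=\prod_{2\le q<Q}\ \prod_T\ \prod_{|l|\le\Lambda M_q}\Big(1-(\xi_{l,T}w)^{2q}\Big),\qquad\xi_{l,T}=e^{(2\pi\mathrm il-\Lambda)/T}.$$

This polynomial is real, and its zeros have modulus $e^{\Lambda/T}>e^\varepsilon$. Since $100Q\le qM_q\le101Q$, its degree is $O(Q^2\Lambda^2)$. Thus $n=N+\deg c$ has the stated size.

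By the proof of Theorem 12, it remains to solve (5) for nonregular $\theta$. For such a $\theta$, one has $2\le q<Q$, and $J=\pi/\zeta$ satisfies $N/2<J<8/\varepsilon$. Choose a power of two $T\in[2J,4J]$, and write $M=M_q\ge100$.

Below, $j$ ranges over the positive integers congruent to $q'$ modulo $2q$. By (6), there is a sign $\varsigma$, independent of $j$, such that

$$\varsigma\hat w^j=e^{j\varepsilon+\mathrm i\phi_j},\qquad\phi_j=\frac{\pi(j-J)}{qJ}.$$

*Step 2: two averaged lags.* For each of the centers $\tau=J\pm2T/M$, define

$$\nu_j=e^{-\Lambda j/T}\,\Phi\Big(\frac{j-\tau}T\Big),\qquad\Phi(x)=\Big(\frac{\sin\pi Mx}{M\sin\pi x}\Big)^{2\Lambda},\qquad\kappa_\pm(w)=\varsigma\frac{\sum_j\nu_jw^j}{\sum_j\nu_j}.$$

The Jackson-type kernel $\Phi$ is a $1$-periodic trigonometric polynomial of degree less than $\Lambda M$, with $0\le\Phi\le1$. In particular, $\|\kappa_\pm\|_1=1$.

Let $j_0\in[1,2q]$ be the first admissible lag. Summing geometric series shows that $\kappa_\pm$ is a linear combination of the functions

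$$\frac{w^{j_0}}{1-(\xi_{l,T}w)^{2q}},\qquad|l|\le\Lambda M.$$

As $\kappa_\pm$ has real coefficients, it belongs to $\mathcal H$.

*Step 3: evaluation at $\hat w$.* Call $j$ *central* if $|j-\tau|<T/M$. For central $j$,

$$2J/M\le\pm(j-J)\le12J/M.$$

Hence $0.06/Q\le\pm\phi_j\le0.4/Q$ and $j\varepsilon\ge0.4N\varepsilon>24/Q^2$. Consequently,

$$\operatorname{Re}(\varsigma\hat w^j)\ge1+Q^{-2},\qquad\pm\operatorname{Im}(\varsigma\hat w^j)\ge0.03/Q.\tag{8}$$

The other lags are negligible. To see this, note that $0.23\le\tau/T\le0.52$ and $Mq/T=O(\varepsilon^{1/4})$. The admissible lag nearest to $\tau$ is within $q$ of it. It is therefore central, has $\Phi\ge1/2$, and has weight at least $\frac12e^{-0.6\Lambda}$.

For noncentral $j\le T$, the number $(j-\tau)/T$ is at distance at least $1/M$ from $\mathbb Z$, so $\Phi\le4^{-\Lambda}$. Using $T\varepsilon\le32$,

$$\sum_{j\text{ noncentral}}\nu_je^{j\varepsilon}\le e^{32}T4^{-\Lambda}+\sum_{j>T}e^{-(\Lambda-32)j/T}=O(Te^{-\Lambda}).$$

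Relative to the central weight, this is $O(Te^{-0.4\Lambda})=O(\varepsilon^3)$, which is smaller than both margins in (8). Thus

$$\operatorname{Re}\kappa_\pm(\hat w)>1,\qquad\pm\operatorname{Im}\kappa_\pm(\hat w)>0.$$

Some convex combination of $\kappa_+$ and $\kappa_-$ therefore takes a real value greater than $1$ at $\hat w$. Dividing by this value gives (5), and Lemma 11 completes the proof. ∎

*Proof of Theorem 3.* The first line follows from Theorem 8 and Lemma 10. The second follows from Theorem 8 and from Theorem 12 with $N=\lceil K\varepsilon^{-1/3}\rceil$, where $100K^{-3/2}\le(1-\sigma)|\Omega|$. The third follows from Theorems 9 and 13. ∎

## VI. Application to System Identification

An identification method that guarantees quadratic stability, such as that of [1], is subject to the first bound of Theorem 8 for every choice of coefficient functions. A larger neural network thus cannot make up for an insufficient order. The next result quantifies what is lost relative to the class of all stable models.

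**Corollary 14.** *There is an absolute constant $c_*>0$ such that, for every $n\ge1000$, some stable model (1) of order $n$ has the following property. Every QS model (1) with the same frozen transfer functions has order at least $c_*n^3$.*

*Proof.* Apply Theorem 12 with $\Omega=[1,2]$, $N=n$ and $\varepsilon=10^6n^{-3}$, so that $|E|\ge0.9$. Take $n_b=1$ and $b_0=1$. Every nonzero root of a frozen polynomial is then a pole of the frozen transfer function. Any model with the same frozen transfer functions therefore covers $E$. If it is QS, Theorem 8 shows that its order is at least $0.9/(64\pi\varepsilon)$. ∎

## VII. Conclusion

The growth of the order needed by a real scalar LPV-IO model to follow a resonance of damping $\varepsilon$ has been determined. The exponent of $1/\varepsilon$ is $1$ under quadratic stability. Under stability alone, it is $1/2$ for a whole band and $1/3$ for any fixed proper fraction of it. The last two differ because of frequencies near rational multiples of $\pi$, whose harmonics cluster.

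The results concern frozen poles, static dependence and unrestricted scheduling rates. The constants have not been optimized, so no claim is made about the damping at which the separation becomes visible in practice. For the whole band, a factor $\varepsilon^{-o(1)}$ remains between the lower and upper bounds.

## References

[1] J. Kon, J. van de Wijdeven, D. Bruijnen, R. Tóth, M. Heertjes, and T. Oomen, "Unconstrained parameterization of stable LPV input-output models: with application to system identification," *Proc. European Control Conf.*, 2024, arXiv:2401.10052.

[2] J. P. Hespanha and A. S. Morse, "Switching between stabilizing controllers," *Automatica*, vol. 38, 2002.

[3] F. Blanchini, D. Casagrande, S. Miani, and U. Viaro, "Stable LPV realization of parametric transfer functions and its application to gain-scheduling control design," *IEEE Trans. Automat. Contr.*, vol. 55, 2010.

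[4] J. Laroche, "On the stability of time-varying recursive filters," *J. Audio Eng. Soc.*, vol. 55, 2007.

[5] P. Bauer, M. Mansour, and J. Duran, "Stability of polynomials with time-variant coefficients," *IEEE Trans. Circuits Syst. I*, vol. 40, 1993.

[6] R. Shorten and K. S. Narendra, "On common quadratic Lyapunov functions for pairs of stable LTI systems whose system matrices are in companion form," *IEEE Trans. Automat. Contr.*, vol. 48, 2003.

[7] J. Zhang, J. Carrasco, and W. P. Heath, "Duality bounds for discrete-time Zames-Falb multipliers," arXiv:2008.11975, 2020.

[8] W. P. Heath, J. Carrasco, and J. Zhang, "Phase limitations of multipliers at harmonics," arXiv:2109.00744, 2021.

[9] P. Seiler and J. Carrasco, "Construction of periodic counterexamples to the discrete-time Kalman conjecture," arXiv:2009.02468, 2020.

[10] F. I. Karpelevich, "On the characteristic roots of matrices with nonnegative elements," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 15, 1951.

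[11] R. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

[12] A. Zygmund, *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.

[13] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 6th ed. Oxford University Press, 2008.
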